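\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Competitive Caching in Tiered LRU Edge Networks:\\ Multiple Equilibria, Hardness and Reservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge networks contain caches of different sizes, and content providers can pay to keep their contents there. When the shared memory is modelled as a Kelly mechanism, this competition has a unique Nash equilibrium. We study the exact game in which each provider buys Poisson requests for one content and all caches run LRU on the common request stream. Without operator traffic, this is the multi-prize nested lottery contest of Clark and Riis, whose published uniqueness theorems restrict the heterogeneity of the players.

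We first show that uniqueness fails when providers value the cache sizes differently. With linear prices, three providers and two slots can give three equilibria, and $3k$ providers can give $3^k$. When rates have lower and upper bounds, computing an equilibrium to a tolerance given in binary is PPAD-hard.

Next, we show how uniqueness is recovered. Let $N$ be the largest cache size and $B$ the largest rate a provider may use. An operator reservation rate of $2NB$ gives a unique equilibrium for any number of providers and any valuations of the cache sizes. The order $NB$ is optimal. Finally, if providers share one concave miss curve up to scale and rates are bounded, any positive reservation makes the equilibrium unique, even among coarse correlated equilibria.
\end{abstract}

\section{Introduction}

A mobile network operator (MNO) who places caches at small cells can sell access to them to content providers (CPs). In order to price this service, she must predict how the CPs will compete for the memory.

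De Pellegrini, Massaro, Goratti and El-Azouzi \cite{source} gave such a prediction in a fluid model. Each CP buys caching requests at a bounded rate, the MNO issues her own at a reservation rate $\delta$, and memory is shared in proportion to the rates. The game is a Kelly mechanism, and they proved that its Nash equilibrium is unique. Their simulations of revenue and of convergence concern this one equilibrium.

An actual cache holds finitely many objects and evicts them by a rule such as least recently used (LRU). Moreover, an edge cloud has small caches close to the users and larger ones farther away. A content can then be absent from the small caches and present in the large ones. How much this matters depends on the CP, since an interactive service may gain nothing from a distant copy that is adequate for a download service.

In this paper we ask whether the outcome of the competition remains predictable in such a network. We keep the rates, prices, caps and reservation of \cite{source}, and replace the proportional share by the exact stationary law of LRU. Each CP has one content and chooses one number, and his cost is convex in that number.

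In general the answer is negative. There can be exponentially many equilibria, and with bounds on the rates it is PPAD-hard to find one. The reservation turns out to be a remedy, and we determine up to a constant factor how large it must be in the worst case.

Sec.~\ref{sec:related} reviews earlier work and lists the results. Sec.~\ref{sec:model} defines the game. Multiplicity is proved in Sec.~\ref{sec:mult} and hardness in Sec.~\ref{sec:hard}. Sec.~\ref{sec:unique} contains the two uniqueness theorems, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related Works and Main Contribution}\label{sec:related}

Uniqueness for the Kelly mechanism \cite{kelly} is classical \cite{basar,johari}, and \cite{source} extends it to capped rates with a reservation. Recent work studies convergence to that equilibrium under learning and best-response dynamics \cite{elkind,mazziane,ghosh}.

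In \cite{dehghan} an LRU cache is shared among CPs whose request rates are given. In \cite{fairride} users manipulate a shared cache by issuing spurious requests. Selfish caching games on graphs \cite{gopal,ma} can be intractable, but there the players are cache nodes which choose what to store. Here the eviction rule is fixed and players choose only a rate.

For $\delta=0$ our game is the multi-prize nested lottery contest of Clark and Riis \cite{clark}, which can be written as a race of exponential clocks \cite{fulu}. The closest works are those of Fu, Wu and Zhu. They proved that equilibria exist \cite{fwz22}. They then studied uniqueness, allowing players to differ in their valuations of the prizes, their impact functions and their costs \cite{fwz23}. They obtained it for identical players and under restrictions on the heterogeneity. We show that some restriction is unavoidable.

We use two tools from elsewhere. The hardness proof starts from the Pure-Circuit problem \cite{pure}. The last theorem uses the social concavity method of Even-Dar, Mansour and Nadav \cite{evendar}; see \cite{hart,sandomirskiy} for related results on uniqueness of correlated and coarse correlated equilibria. Our contribution there is the convexity computation for nested lotteries.

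\noindent{\em Main results.} With one content per CP, we prove the following.
\begin{itemize}
\item With linear prices and no caps, $3k$ CPs who care about different cache sizes can have $3^k$ equilibria. Hence uniqueness is false for general nested lottery contests, already with three players and two prizes (Thm.~\ref{thm:mult}).
\item With lower and upper bounds on the rates, finding an equilibrium to a tolerance given in binary is PPAD-hard, even if each CP cares about one cache size (Thm.~\ref{thm:hard}).
\item A reservation $\delta\ge2NB$ guarantees uniqueness for all valuations of the cache sizes. A small constant times $NB$ does not (Thm.~\ref{thm:res}).
\item If the CPs share a concave miss curve up to scale, rates are bounded and $\delta>0$, the equilibrium is the only coarse correlated equilibrium (Thm.~\ref{thm:common}). Concave curves that differ across CPs are not enough (Prop.~\ref{prop:concave}).
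\end{itemize}

\begin{table}[t]
\caption{Main notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\
\hline
$C$ & number of content providers\\
$N$ & size of the largest cache\\
$b_c\in[A_c,B_c]$ & request rate of CP $c$\\
$B$ & $\max_cB_c$\\
$\delta$ & reservation rate of the MNO\\
$\lambda_c$ & price per request\\
$w_c^l$ & loss of CP $c$ when depth exceeds $l$\\
$T_c^l$ & $l$-th smallest age of the other contents\\
$D_c$ & marginal benefit of CP $c$\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

Each CP $c\in\{1,\dots,C\}$ owns one content, which occupies one slot. It is requested according to a Poisson process of rate $b_c\in[A_c,B_c]$. Here $A_c\ge0$ is the traffic that the content receives anyway, and $B_c$ is a cap, which may be absent. The MNO inserts fresh contents of her own at Poisson rate $\delta\ge0$. These processes are independent. All caches see the same stream and run LRU, and the largest has $N$ slots.

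The {\em age} of a content is the time since its last request. Its {\em depth} is its rank in increasing order of age, and is infinite if it is never requested. An LRU cache of size $l$ holds exactly the contents of depth at most $l$ \cite{mattson}. In steady state the age of content $c$ is exponential with rate $b_c$, and the ages of the MNO's contents form a Poisson process of rate $\delta$, all independently; cf.~\cite{fill}.

The {\em miss curve} $f_c(l)$ is the loss of CP $c$ when his content has depth $l$. It is nondecreasing, and constant for $l>N$. Its increments
\[
w_c^l=f_c(l+1)-f_c(l)\ge0,\qquad 1\le l\le N,
\]
are assumed not all zero. We call $c$ a {\em threshold provider} with threshold $l$ if $w_c^l=1$ and his other increments vanish.

For example, let small cells form a spatial Poisson process of intensity $\Lambda$, as in \cite{source}. Let each cell independently have size at least $l$ with probability $G(l)$. If the users of $c$ have demand $g_c$ and radio range $r_c$, the missed cache rate at depth $l$ is
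\begin{equation}\label{eq:cells}
f_c(l)=g_c\,e^{-\pi r_c^2\Lambda G(l)}.
\end{equation}

Let $T_c^l$ be the $l$-th smallest age among the contents other than $c$, or $\infty$ if there is none. The depth of $c$ exceeds $l$ with probability $\E[e^{-b_cT_c^l}]$, where $0\cdot\infty=0$.

\begin{defin}[Caching game]
Given prices $\lambda_c>0$, CP $c$ chooses $b_c\in[A_c,B_c]$ to minimize
\begin{equation}\label{eq:cost}
\sum_{l=1}^Nw_c^l\,\E\big[e^{-b_cT_c^l}\big]+\lambda_cb_c .
\end{equation}
\end{defin}

Dividing \eqref{eq:cost} by $\lambda_c$ shows that a uniform price is no less general. The cost is convex in $b_c$, and the marginal benefit of a request is
\[
D_c=\sum_lw_c^lD_c^l,\qquad D_c^l=\E\big[T_c^le^{-b_cT_c^l}\big].
\]
Hence a feasible positive profile with $D_c=\lambda_c$ for all $c$ is a Nash equilibrium. If $\delta>0$ and the caps are finite, the costs are smooth and an equilibrium exists by Rosen's theorem \cite{rosen}.

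We will also use the sequential form of the model. List the contents by increasing age as $\pi_1,\pi_2,\dots$, writing $0$ for any content of the MNO, and put $b_0=\delta$. Let $R_r$ be $\delta$ plus the rates of the CPs absent from $\pi_1,\dots,\pi_r$. By memorylessness, an initial sequence $\pi$ of length $l$ has probability $P(\pi)=\prod_{r<l}b_{\pi_{r+1}}/R_r$. Given the sequence, the gaps between successive ages are independent exponentials with means $1/R_0,1/R_1,\dots$. Since $D_c^l$ is the expectation of the $l$-th smallest age on the event that $c$ has depth above $l$,
\begin{equation}\label{eq:seq}
D_c^l=\sum_{|\pi|=l,\ c\notin\pi}P(\pi)\sum_{r<l}\frac1{R_r}.
\end{equation}

\begin{remark}
For $N=1$ the hit probability is $b_c/(\sum_vb_v+\delta)$, which is the Kelly mechanism of \cite{source} with linear valuations. For $\delta=0$, the formula for $P(\pi)$ is the nested lottery of \cite{clark}, and player $c$ values the $l$-th prize at $\sum_{j\ge l}w_c^j$.
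\end{remark}

\section{Multiple Equilibria}\label{sec:mult}

We construct equilibria by perturbing the solutions of limiting equations, using a standard fact.

\begin{lma}\label{lma:persist}
Let $F$ be differentiable at $x^*\in\mathbb R^n$ with invertible derivative $J$. For every small enough closed ball $Q$ centred at $x^*$ there is $\eta>0$ such that every continuous $\Phi$ with $|\Phi-F|\le\eta$ on $Q$ takes the value $F(x^*)$ in $Q$.
\end{lma}
\begin{IEEEproof}
If the radius $\rho$ is small, then $|x-x^*-J^{-1}(F(x)-F(x^*))|\le\rho/2$ on $Q$. With $\eta=\rho/(2\|J^{-1}\|)$, the map $x\mapsto x-J^{-1}(\Phi(x)-F(x^*))$ sends $Q$ into itself. Apply Brouwer's theorem.
\end{IEEEproof}

\begin{thm}[Multiplicity]\label{thm:mult}
For every $k\ge1$ there is a game with $3k$ threshold providers, $N=3k-1$, $\delta=0$ and strategy sets $[0,\infty)$ that has at least $3^k$ Nash equilibria with all rates positive. This remains true under small changes of the increments $w_c^l$ and of $\delta$, and under large enough caps.

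For $k=1$, the hit probability of one CP at his threshold can be made arbitrarily close to $0$ in one equilibrium and to $1$ in another.
\end{thm}
\begin{IEEEproof}
{\em Three providers.} Give CPs $1,2,3$ the thresholds $2,1,2$, and write $p=b_1+b_2+b_3$. Then $D_2=(b_1+b_3)/p^2$. For $c\in\{1,3\}$ with opponents $i,j$, the time $T_c^2$ is the maximum of two exponentials, so
\begin{align*}
D_c&=\frac{b_i}{(b_c+b_i)^2}+\frac{b_j}{(b_c+b_j)^2}-\frac{b_i+b_j}{p^2}\\
&=\frac{b_ib_j}{p^2}\left[\frac{2b_c+2b_i+b_j}{(b_c+b_i)^2}+\frac{2b_c+2b_j+b_i}{(b_c+b_j)^2}\right].
\end{align*}
Take the prices $(4\eps^2,1,1/(4\eps))$ and put $\Phi=(D_c/\lambda_c)_c$. We solve $\Phi=(1,1,1)$ in two systems of positive coordinates. The limits below are for $\eps\to0$ and are locally uniform.

First let $\bb=(x,\eps y,\eps z)$. Then
\[
\Phi\to\left(\frac{yz}{x^3},\ \frac1x,\ \frac{4y}{(y+z)^2}\right).
\]
The limit equals $(1,1,1)$ when $x=1$, $z=1/y$ and $4y^3/(1+y^2)^2=1$. The last equation has the root $y=1$ and a root in $(3,4)$. Its left side has only one positive critical point, $y=\sqrt3$. So the derivative of the limit map is invertible at both solutions.

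Next let $\bb=(\eps x,\sqrt\eps\,y,\eps^4z)$. Then
\[
\Phi\to\left(\frac{z}{4x^2},\ \frac{x}{y^2},\ \frac4x\right).
\]
This equals $(1,1,1)$ at $(4,2,64)$, again with invertible derivative.

For small $\eps$, Lemma~\ref{lma:persist} gives three equilibria. The hit probability $b_2/p$ tends to $0$ in the first two and to $1$ in the third.

{\em Many providers.} Take $k$ blocks of three CPs and a small $\kappa>0$. In block $j$, multiply the rates by $\kappa^j$, divide the prices by $\kappa^j$, and add $3(j-1)$ to the thresholds.

Multiply all ages by $\kappa^j$ and let $\kappa\to0$. The ages in earlier blocks tend to $0$, and those in later blocks tend to $\infty$. Thus, for $c$ in block $j$, the rescaled time $T_c^l$ at his threshold converges in law to that of the isolated block. Since $te^{-bt}$ is bounded, $D_c/\lambda_c$ converges to its value in the isolated block. This holds along every convergent sequence of positive coordinates, so the convergence is locally uniform.

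Choose one of the three limiting solutions in each block. The product of the limit maps has an invertible derivative there. Taking first $\eps$ and then $\kappa$ small, Lemma~\ref{lma:persist} gives a distinct equilibrium for each of the $3^k$ choices.

We may keep the total error below $\eta/2$. Since $D_c$ is jointly continuous in the positive rates, the increments and $\delta$, the lemma then applies after small perturbations as well. Large caps do not bind.
\end{IEEEproof}

\begin{corol}\label{cor:cells}
In the small-cell model \eqref{eq:cells}, there is a game with cells of sizes $1$ and $2$, a uniform price, finite caps and $\delta>0$ in which three CPs have at least three equilibria.
\end{corol}
\begin{IEEEproof}
Let a cell have size $2$ with probability $q$, and write $a_c=\pi r_c^2\Lambda$. Then $w_c^1=g_c(e^{-a_cq}-e^{-a_c})$ and $w_c^2=g_c(1-e^{-a_cq})$. Take $a_2=1$ and $a_1=a_3=q^{-2}$. As $q\to0$, the CPs approach multiples of threshold providers with thresholds $2,1,2$. Choose $g_c$ to absorb these multiples and the prices of Thm.~\ref{thm:mult}.
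\end{IEEEproof}

\subsection*{Discussion: a feedback loop across tiers}

Suppose $b_1\gg b_2\gg b_3$. If CP $1$ raises his rate, CP $2$, who needs the top position, is discouraged. This makes the second position cheaper, so CP $3$ raises his rate. The main risk of CP $1$ is being overtaken by both rivals, and when CP $3$ reacts strongly this risk grows. So CP $1$ raises his rate again. The loop needs two positions, and it is absent from the Kelly mechanism.

\section{Hardness of Computing an Equilibrium}\label{sec:hard}

Loops of this kind can be wired into arbitrary circuits. The next lemma shows that, when rates are widely separated, the threshold of a CP selects the opponents to whom he reacts. Its proof is in the Appendix.

\begin{lma}[Separated rates]\label{lma:sep}
Let $C\ge2$, $\kappa>0$ and $\eta:=8\kappa C^{C+1}\le1$. Suppose that all rates are positive, $b_{c+1}\le2\kappa b_c$ for $c<C$, and $\delta\le2\kappa b_C$. Then, up to a factor in $[e^{-\eta},e^\eta]$,\\
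i. $D_c^l=1/b_l$ for $l<c$;\\
ii. $D_c^{c+j-1}=j\cdot j!\;b_{c+1}\cdots b_{c+j}/b_c^{\,j+1}$ for $1\le j\le C-c$.
\end{lma}

A {\em $\xi$-equilibrium} is a profile at which no CP can lower his cost by more than $\xi$.

\begin{thm}[Hardness]\label{thm:hard}
Given threshold providers and positive rationals $A_c,B_c,\lambda_c,\delta,\xi$ in binary, it is PPAD-hard to find a $\xi$-equilibrium.
\end{thm}
\begin{IEEEproof}
An instance of Pure-Circuit consists of nodes and gates, each node being the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete \cite{pure}. Number the gates $h=1,\dots,H$.

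{\em Providers.} We list the CPs in the following order. First comes a {\em reader} for each node, then an {\em inverter} for each node. Last come the {\em ports} of gates $1,\dots,H$ in turn, one for each input of the gate. Thus $C\le6H$. Put
\[
\eps_h=(100C)^{h-H-1}\quad(0\le h\le H),\qquad \kappa=\frac{\eps_0}{800\,C^{C+1}}.
\]
The {\em width} $\omega_c$ is $\eps_0$ for readers and inverters, and $\eps_h$ for the ports of gate $h$. With $\beta_c=\kappa^c$, the strategies of $c$ are
\[
b_c=\beta_c(1+\omega_c\sigma_c),\qquad \sigma_c\in[0,1].
\]
Set $\delta=\kappa^{C+1}$. Lemma~\ref{lma:sep} applies to every profile, with $\eta=\eps_0/100$.

Call $c$ {\em high} if $\sigma_c\ge0.9$ and {\em low} if $\sigma_c\le0.1$. With the prices defined below, take $\xi=\min_c\lambda_c\beta_c\eps_0^2/100$ and fix a $\xi$-equilibrium.

Suppose that $\log(D_c/\lambda_c)\ge\eps_0/4$ for every value of $\sigma_c$, the other rates being fixed. Then $c$ is high, since otherwise moving to $\sigma_c=1$ would gain at least $\lambda_c\beta_c\eps_0^2/40>\xi$. Likewise $c$ is low if $\log(D_c/\lambda_c)\le-\eps_0/4$ throughout.

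{\em Negation.} We say that $c$ {\em listens} to a reader or inverter $l<c$ if $c$ has threshold $l$ and price $1/(\beta_l(1+\eps_0/2))$. By Lemma~\ref{lma:sep}.i,
\[
\big|\log(D_c/\lambda_c)-\eps_0(\tfrac12-\sigma_l)\big|\le\eps_0^2+\eta\le0.02\,\eps_0 .
\]
So $c$ is high if $l$ is low, and low if $l$ is high.

The inverter of a node listens to the reader of that node. A port for the input node $v$ listens to the reader of $v$ if $v$ is the output of a NOR gate, and to the inverter of $v$ otherwise.

{\em Comparison.} Let $c$ be the reader of an output of gate $h$. Let $c+j$ be the last port of that gate, and let $s_h$ be the sum of $\sigma$ over its ports. Put $\theta_c=1/2$ for a NOR gate. For a PURIFY gate, put $\theta_c=1/3$ for one output and $\theta_c=2/3$ for the other. Give $c$ the threshold $c+j-1$ and the price
\[
\lambda_c=j\cdot j!\;\beta_{c+1}\cdots\beta_{c+j}\,\beta_c^{-j-1}(1+\theta_c\eps_h).
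\]
By Lemma~\ref{lma:sep}.ii,
\[
\big|\log(D_c/\lambda_c)-\eps_h(s_h-\theta_c)\big|\le0.04\,\eps_h .
\]
Indeed, there are four errors, each at most $\eps_h/100$. The CPs between $c$ and the ports of gate $h$ contribute at most $C\eps_{h-1}$. The rate of $c$ contributes at most $C\eps_0$. Linearizing the remaining logarithms costs at most $3\eps_h^2/2$, and the lemma costs $\eta$.

Hence $c$ is high if $s_h\ge\theta_c+0.1$, and low if $s_h\le\theta_c-0.1$.

{\em Decoding.} Give a NOR output the value $0$ if its reader is high and $1$ if it is low. Give a PURIFY output the value $1$ if its reader is high and $0$ if it is low. All other nodes get $\bot$. By the wiring, a port is high when its input node has value $1$, and low when that node has value $0$.

At a NOR gate, an input equal to $1$ gives $s_h\ge0.9$, and two inputs equal to $0$ give $s_h\le0.2$. The output is correct in both cases.

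At a PURIFY gate, an input in $\{0,1\}$ gives $s_h\le0.1$ or $s_h\ge0.9$, and both outputs copy it. In any case the first reader is high if $s_h\ge1/2$, and the second is low if $s_h\le1/2$.

Thus all gates are satisfied. Every number in the construction has polynomially many bits.
\end{IEEEproof}

The reduction uses rates that span an exponential range and an exponentially small tolerance. It does not address a constant tolerance.

\section{Conditions for a Unique Equilibrium}\label{sec:unique}

In this section the caps are finite and $\delta>0$, so that an equilibrium exists.

\subsection{Reservation}

The MNO can remove the multiplicity without knowing the miss curves or the number of CPs.

\begin{thm}[Reservation]\label{thm:res}
i. If $\delta\ge2NB$, the Nash equilibrium is unique, for any number of CPs, any miss curves and any prices.

ii. There is a constant $\gamma_0>0$ such that, for all large $N$, some game with threshold providers, strategy sets $[0,B]$ and $\delta\ge\gamma_0NB$ has at least two Nash equilibria.
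\end{thm}

Part i rests on the following lemma. It says that each marginal benefit reacts to the total rate, up to corrections of one sign that are outweighed by the CP's own effect.

\begin{lma}\label{lma:jac}
Let $\delta\ge2NB$. At every profile, for every $c$ and $l\le N$, there are numbers $a\ge0$ and $e_v\ge0$ such that
\[
-\frac{\partial D_c^l}{\partial b_v}=a-e_v\quad(v\ne c),\qquad -\frac{\partial D_c^l}{\partial b_c}>a+\sum_{v\ne c}e_v .
\]
\end{lma}

The lemma and part ii are proved in the Appendix.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:res}.i]
Let $\bb\ne\bb'$ be equilibria and put $z=\bb'-\bb$. After exchanging them if necessary, $\sum_vz_v\ge0$. Let $c$ maximize $z_c$, so that $z_c>0$. Since $b'_c>A_c$ and $b_c<B_c$, optimality gives $D_c(\bb')\ge\lambda_c\ge D_c(\bb)$.

On the other hand, at each point of the segment from $\bb$ to $\bb'$, Lemma~\ref{lma:jac} gives
\[
-z\cdot\nabla D_c^l>a\sum_vz_v+\sum_{v\ne c}e_v(z_c-z_v)\ge0
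\]
for every $l$. Hence $D_c(\bb')<D_c(\bb)$, a contradiction.
\end{IEEEproof}

\begin{remark}
The condition does not involve $C$, so the MNO's share of the traffic can be small when there are many CPs. It does limit what a single CP can buy: his hit probability is at most $1-(1+B/\delta)^{-N}\le1-e^{-1/2}$.
\end{remark}

\subsection{A common concave miss curve}

A {\em coarse correlated equilibrium} is a distribution on profiles under which no CP can lower his expected cost by committing to a fixed rate. In contest terms, the hypothesis of the next theorem is a common convex sequence of prizes.

\begin{thm}[Common curve]\label{thm:common}
Let $\delta>0$, let the caps be finite, and let $w_c^l=g_cw^l$ with $g_c>0$ and $w^1\ge\dots\ge w^N\ge0$. Then the Nash equilibrium $\bb^*$ is unique, and the point mass at $\bb^*$ is the only coarse correlated equilibrium.

If the game is repeated and every CP has sublinear regret, the fraction of rounds spent outside any neighbourhood of $\bb^*$ tends to zero.
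\end{thm}

The proof, in the Appendix, shows that each CP's payoff is convex in the rates of his opponents and that a weighted sum of the payoffs is concave. The second property uses the fact that the curve is common. That assumption cannot be dropped, as is also proved in the Appendix.

\begin{prop}\label{prop:concave}
There is a game with $N=2$, $\delta>0$, finite caps and $w_c^1\ge w_c^2$ for all $c$ that has at least two Nash equilibria.
\end{prop}

\section{Conclusions}\label{sec:concl}

The unique equilibrium of the fluid caching game does not carry over to LRU caches of several sizes. When CPs value the sizes differently, two slots suffice for multiplicity, and with bounded rates the game can simulate circuits. Thm.~\ref{thm:mult} also answers the general uniqueness question for nested lottery contests in the negative.

An MNO who wants a single outcome for all miss curves needs, in the worst case, a reservation of order $NB$, and $2NB$ is enough. If the CPs share a concave curve, any positive reservation is enough and no-regret learning finds the equilibrium.

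We have not treated common curves that are not concave under a small reservation, nor CPs who control several contents. The best constant in Thm.~\ref{thm:res} also remains to be found.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lma:sep}}
\begin{IEEEproof}
We use \eqref{eq:seq}, which has at most $C^C$ terms. Each $R_r$ lies between the largest remaining rate and $(1-2\kappa)^{-1}$ times that rate. Since $c\notin\pi$,
\begin{equation}\label{eq:R}
R_r\ge b_{\min(r+1,c)} .
\end{equation}

i. For $\pi=(1,\dots,l)$ the term is $1/b_l$ times a factor in $[1-2\kappa C,1+4\kappa]$. Any other $\pi$ has $P(\pi)\le2\kappa$, as one sees at the first position where it differs. By \eqref{eq:R} its term is at most $2\kappa C/b_l$.

ii. Let $m=b_{c+1}\cdots b_{c+j}/b_c^{\,j+1}$. There are $j!$ sequences that consist of $1,\dots,c-1$ followed by an ordering of $c+1,\dots,c+j$. Each contributes $jm$ times a factor in $[1-2\kappa C,1+4\kappa]$.

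Consider any other sequence. If it uses different symbols, the numerator of $P(\pi)$ is smaller by a factor $2\kappa$ at least. Otherwise, for some $r<c$ its first $r$ symbols are not $\{1,\dots,r\}$. Then $R_r\ge b_r\ge b_{r+1}/(2\kappa)$, which improves \eqref{eq:R} by the same factor. In both cases the term is at most $2\kappa Cm$.

In both parts, the relative error is at most $4\kappa C^{C+1}=\eta/2\le1/2$. So the error in the logarithm is at most $\eta$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lma:jac}}
\begin{IEEEproof}
Write $b=b_c$. Let $S_t$ be the set of CPs other than $c$ whose age is at most $t$. Let $O_t$ be the number of the MNO's contents of age at most $t$, and put $X_t=|S_t|+O_t$. For a function $Y$ of $(t,S_t,O_t)$, define
\[
\langle Y\rangle_l=\int_0^\infty te^{-bt}\,\E[Y;\,X_t=l-1]\,dt .
\]

{\em Cross derivatives.} We have
\[
D_c^l=\int_0^\infty(1-bt)e^{-bt}\,\Pb(X_t<l)\,dt
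\]
and $\partial_{b_v}\Pb(X_t<l)=-t\,\Pb(X_t=l-1,\,v\notin S_t)$. Thus $-\partial_{b_v}D_c^l=a-e_v$, where
\[
a=\langle1-bt\rangle_l,\qquad e_v=\langle(1-bt)\mathbf 1\{v\in S_t\}\rangle_l .
\]

{\em Signs.} The factor $e^{-bt}$ is the probability that $c$ has age above $t$. Condition on an initial sequence $\pi$ of length $l-1$ that avoids $c$. Put $x_r=1/R_r$, and let $Z_l$ be the $l$-th smallest age of all contents, with $Z_0=0$.

Given $\pi$, $Z_l$ is a sum of independent exponentials with means $x_0,\dots,x_{l-1}$. Its density at $t$ is $\Pb(Z_{l-1}\le t<Z_l\mid\pi)/x_{l-1}$. So if $Y$ depends only on $S_t$,
\begin{equation}\label{eq:bracket}
\langle t^jY\rangle_l=\sum_\pi P(\pi)\,Y(\pi)\,x_{l-1}\,\E[Z_l^{j+1}\mid\pi].
\end{equation}
Let $\tau=\sum_{r<l}x_r=\E[Z_l\mid\pi]$. Since $x_r\le1/\delta$,
\[
b\,\E[Z_l^2\mid\pi]=b\Big(\tau^2+\sum_{r<l}x_r^2\Big)\le\frac{(l+1)B}{\delta}\,\tau\le\tau .
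\]
By \eqref{eq:bracket}, $a\ge0$ and $e_v\ge0$.

{\em Own derivative.} Let $\bar R=\delta+\sum_{v\notin S_t,\,v\ne c}b_v$. The density of $T_c^l$ is $\E[\bar R;\,X_t=l-1]$, so $-\partial_bD_c^l=\langle t\bar R\rangle_l$. For fixed $S$ and $o$, the probability that $(S_t,O_t)=(S,o)$ is
\[
q(t)=e^{-\bar Rt}\,\frac{(\delta t)^o}{o!}\prod_{v\in S}(1-e^{-b_vt}).
\]
The derivative of $t^2e^{-bt}q(t)$ has integral zero. Summing this identity over the states of positive probability with $|S|+o=l-1$ gives
\[
\langle t\bar R\rangle_l=\Big\langle2-bt+O_t+\sum_{v\in S_t}\frac{b_vt}{e^{b_vt}-1}\Big\rangle_l .
\]
Now use $s/(e^s-1)\ge1-s/2$, and subtract $a+\sum_ve_v=\langle(1-bt)(1+|S_t|)\rangle_l$. As $|S_t|\le l-1$, we obtain
\begin{equation}\label{eq:dom}
-\partial_bD_c^l-a-\sum_ve_v\ge\langle1\rangle_l+\langle O_t\rangle_l-\tfrac{(l-1)B}2\langle t\rangle_l .
\end{equation}
The term $\langle1\rangle_l$ is positive, so the case $l=1$ is done.

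{\em Comparing adjacent levels.} Let $l\ge2$. Since $O_t$ is Poisson with mean $\delta t$ and independent of $S_t$,
\[
\langle O_t\rangle_l=\delta\,\langle t\rangle_{l-1}.
\]
Put $\gamma=B/\delta\le1/(2N)$ and $\nu=1+\gamma$. Each $\pi$ in \eqref{eq:bracket} extends a sequence $\pi'$ of length $l-2$. The extensions of $\pi'$ have total probability at most $P(\pi')$, and they satisfy $x_{l-1}\le\nu x_{l-2}$.

Let $\tau'$ and $Q$ be the first and second moments of $Z_{l-1}$ given $\pi'$. Then
\[
Q\ge\tau'^2+x_{l-2}^2\ge2x_{l-2}\tau'\ge2x_{l-2}^2,
\]
and therefore
\[
\E[Z_l^2\mid\pi]=Q+2x_{l-1}\tau'+2x_{l-1}^2\le(1+\nu+\nu^2)\,Q .
\]
By \eqref{eq:bracket}, $\langle t\rangle_l\le(\nu+\nu^2+\nu^3)\langle t\rangle_{l-1}$. As $\gamma\le1/4$, this factor is at most $3+8\gamma\le3+4/N$. Finally,
\[
\tfrac12(N-1)(3+4/N)B\le2NB\le\delta .
\]
So the last two terms in \eqref{eq:dom} have a nonnegative sum.
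\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:res}.ii}
\begin{IEEEproof}
Let $k=\lfloor N/5\rfloor$. Take three groups of $2k$ CPs, with thresholds $5k$, $k$ and $3k$ respectively, and let $\delta=2kd$. We look for equilibria in which all members of group $i$ use the same rate $b_i$.

By the law of large numbers, the number of contents of age at most $t$, divided by $2k$, converges to
\[
dt+\sum_{i=1}^3(1-e^{-b_it}).
\]
Let $t_1,t_2,t_3$ be the times at which this strictly increasing function equals $5/2$, $1/2$ and $3/2$. As $k\to\infty$, the time $T_c^l$ at the threshold of a member of group $i$ tends to $t_i$ in probability. His marginal benefit therefore tends to $\bar D_i=t_ie^{-b_it_i}$, locally uniformly in positive rates. The limit is positive and jointly continuous in the rates and in $d\ge0$.

Let $L=\log2$ and
\[
\Phi=\frac1L\big(-\eps^2\log\bar D_1,\ \bar D_2,\ \eps\bar D_3\big).
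\]
The equation $\Phi=(1,1,1)$ is the first-order condition for the prices $(e^{-L/\eps^2},L,L/\eps)$.

Take $d=0$ and let the ratios between the three rates diverge. On the time scale of one group, each faster group contributes $1$ to the function above and each slower group contributes $0$. So $t_2$, $t_3$ and $t_1$ are asymptotic to $L$ divided by the largest, the middle and the smallest rate. As $\eps\to0$ we get, locally uniformly,
\begin{align*}
\bb=(x,\eps y,\eps^2z):&\quad\Phi\to(x/z,\ 1/x,\ 1/y),\\
\bb=(\eps x,y,\eps^3z):&\quad\Phi\to(x/z,\ 1/(2y),\ 1/x).
\end{align*}
These maps take the value $(1,1,1)$ at $(1,1,1)$ and at $(1,1/2,1)$ respectively, with invertible derivatives.

Fix small balls around these points as in Lemma~\ref{lma:persist}. Choose $\eps$ small, then $d>0$ small, then $k$ large, so that each approximation costs at most $\eta/3$. We obtain two equilibria, one with $b_1>b_2$ and one with $b_1<b_2$. All their rates are below $B=2$. Since $N\le9k$, we have $\delta\ge(d/9)NB$, and $d$ does not depend on $N$.
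\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:common}}
\begin{IEEEproof}
Put $w^l=0$ for $l>N$ and $V(l)=\sum_{j\ge l}w^j$. After dividing his cost by $g_c$, CP $c$ maximizes $u_c=W_c-\lambda_cb_c/g_c$, where $W_c$ is the expectation of $V$ at the depth of $c$.

For a set $J$ of CPs, let $X$ be the number of contents of age at most $t$ that belong to $J$ or to the MNO. Put $F_{J,t}(\bb)=\E[V(1+X)]$, and let $\mathcal C$ be the set of all CPs. Conditioning on the age of $c$ gives
\[
W_c=\int_0^\infty b_ce^{-b_ct}F_{\mathcal C\setminus\{c\},t}\,dt .
\]
By the Mecke formula for Poisson processes, the expected sum of $V$ over the MNO's contents is $W_0=\delta\int_0^\infty F_{\mathcal C,t}\,dt$. As $\delta>0$, every depth is occupied. Hence $W_0+\sum_cW_c$ is constant.

{\em Convexity.} Let $M$ be the set of CPs in $J$ whose age exceeds $t$. For distinct $v,v'\in J$, direct differentiation gives
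\begin{align*}
\partial_vF_{J,t}&=-t\,\E[w^{X+1};\,v\in M],\\
\partial_v^2F_{J,t}&=t^2\,\E[w^{X+1};\,v\in M],\\
\partial_v\partial_{v'}F_{J,t}&=t^2\,\E[w^{X+1}-w^{X+2};\,v,v'\in M].
\end{align*}
So the second derivative of $F_{J,t}$ in a direction $z$ is
\[
t^2\,\E\Big[(w^{X+1}-w^{X+2})\Big(\sum_{v\in M}z_v\Big)^2+w^{X+2}\sum_{v\in M}z_v^2\Big]\ge0 .
\]
The event $X=0$ has positive probability, and $w^1>0$. Hence this quantity is positive whenever $t>0$ and $\sum_{v\in J}z_v\ne0$.

{\em The gain from deviating to an equilibrium.} Let $\bb^*$ be a Nash equilibrium, and define
\[
\Psi(\bb)=\sum_c\big[u_c(b_c^*,\bb_{-c})-u_c(\bb)\big].
\]
Up to an affine function, $\Psi$ equals $W_0(\bb)+\sum_cW_c(b_c^*,\bb_{-c})$, so it is convex. Also $\Psi(\bb^*)=0$ and $\partial_c\Psi(\bb^*)=-\partial_cu_c(\bb^*)$. The optimality conditions at $\bb^*$ therefore imply $\Psi\ge0$ at all feasible profiles.

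Suppose $\Psi(\bb)=0$, and put $z=\bb-\bb^*$. Then $\Psi$ vanishes on the segment between the two profiles, and each convex summand is affine there. For $W_0$ this forces $\sum_vz_v=0$. For each $c$ with $b_c^*>0$ it forces $\sum_{v\ne c}z_v=0$, so $z_c=0$. The remaining coordinates of $z$ are nonnegative and sum to zero. Thus $\Psi>0$ except at $\bb^*$.

{\em Conclusion.} A coarse correlated equilibrium satisfies $\E\Psi\le0$, so it is the point mass at $\bb^*$. In repeated play, the sum of $\Psi$ over the rounds is at most the sum of the regrets weighted by $1/g_c$, which is sublinear. By compactness, $\Psi$ is bounded away from zero outside any neighbourhood of $\bb^*$. This gives the last claim.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:concave}}
\begin{IEEEproof}
Give CP $1$ the increments $(1,1)$ and the rate $x$. Give CP $2$ the increments $(1,0)$ and the rate $y$. Add $k$ CPs with increments $(1,1)$, each with rate $z/k$. Let $\Phi(x,y,z)$ list the marginal benefits of the three kinds of CP. By \eqref{eq:seq}, $\Phi$ is smooth for $x,y>0$ and $z,\delta\ge0$.

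We evaluate its derivative at $x=1$ and $z=\delta=0$. The formulas for the derivatives in the proof of Lemma~\ref{lma:jac} do not use the bound on $\delta$. They show that minus the Jacobian, with its first two rows multiplied by $(1+y)^3$, tends as $k\to\infty$ to
\[
\begin{pmatrix}
2y & y-1 & -(1+y)^3\\
1-y & 2 & 1-y\\
1 & y^{-2} & 1+y^{-2}-(1+y)^{-2}
\end{pmatrix}.
\]
The determinant is $23$ at $y=1$ and $-3.304$ at $y=1/5$. Fix $k$ large and then $\delta>0$ small. By continuity, the Jacobian determinant of $\Phi$ takes both signs on $(0,\infty)^3$.

An injective continuous map from a connected open subset of $\mathbb R^3$ into $\mathbb R^3$ has constant local degree. So $\Phi$ is not injective, and two distinct positive profiles have the same marginal benefits. Take these benefits as the prices, and take caps above both profiles. Both profiles are then Nash equilibria.
\end{IEEEproof}

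\end{document}
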